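# Blind Phase Retrieval: Signing a Random Low-Rank Matrix up to Rank $\sqrt n$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a low-rank matrix from the absolute values of its entries. This is phase retrieval in which both the signals and the measurement vectors are unknown, and it is NP-hard in the worst case. For an $n\times n$ matrix with Gaussian factors and rank at most $\sqrt n/\mathrm{polylog}(n)$, we give an algorithm that recovers every sign, up to the unavoidable row and column flips, in $\widetilde O(n^3)$ time. The algorithm is stable under noise. For rank $n^{1/2+\eta}$, we prove that polynomial estimators of degree $n^{\Omega(\eta)}$ fail even under polynomially small noise. The exponent $1/2$ is therefore optimal in the low-degree framework.

## 1 Introduction

A basic nonlinear factorization problem is to find a matrix $L\in\mathbb R^{m\times n}$ of rank $r$ from the observations

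$$Y_{ij}=|L_{ij}|,\qquad 1\le i\le m,\ 1\le j\le n. \tag{1.1}$$

This problem is called *low-rank matrix signing* (Gillis et al., 2026). It arises when nonnegative data are modeled as the entrywise square of a low-rank matrix (Lefebvre et al., 2024), as in subtractive mixture models (Loconte et al., 2024). It is also the problem of learning a layer $v\mapsto|Uv|$ without seeing its inputs.

Finding a signing of minimum rank is NP-hard (Fawzi et al., 2015), so we ask how large a rank can be handled efficiently on typical instances. Enumerating the signs of an $(r+1)\times(r+1)$ block costs $2^{\Theta(r^2)}$. Estimating the relevant third moments one at a time requires $n\gtrsim r^3$ and gives only approximations. The matrix $(Y_{ij}^2)$ has rank at most $r(r+1)/2$, but its factors are determined only up to an arbitrary linear map, which hides the signs.

In this paper we answer the question for Gaussian factors. Our contributions are as follows.

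- We recover $L$ exactly in polynomial time when $\min(m,n)\gtrsim r$ and $mn\gtrsim r^4$, up to logarithmic factors. For square matrices this allows rank $\sqrt n/\mathrm{polylog}(n)$. To our knowledge, no earlier polynomial-time guarantee of exact recovery allows the rank to grow as a power of $n$.
- Under entrywise noise of level $\sigma$, the same algorithm has root mean square error $O(\sigma)$, up to a negligible term.
- We prove a low-degree lower bound when $m+n\le r^{2-\eta}$. For square matrices, it matches the exponent achieved by the algorithm.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for the entrywise product, and $\Lambda=\log n$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. The projection onto the range of $A$ is $P_A$, the rows of $A$ indexed by $\Omega$ form $A_\Omega$, and $\mathrm{orth}(Z)=Z(Z^\top Z)^{-1/2}$. The letters $C,c$ denote positive absolute constants that may change between lines. Throughout, $n$ is sufficiently large.

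**Organization.** Section 2 reviews related work, and Section 3 defines the model. Sections 4 and 5 give the algorithm and the results. Section 6 outlines the analysis, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

The minimum rank in (1.1) is the square root rank of $Y\circ Y$ (Fawzi et al., 2015). Its complex analogue is the phaseless rank (Goucha and Gouveia, 2021). The closest works are Gillis et al. (2026), on the complexity of signing and entrywise power factorization, and Lefebvre et al. (2024), on local optimization for the squared model. A parallel literature replaces the absolute value by a ReLU (Mazumdar and Rawat, 2018; Saul, 2022). There the observed matrix is correlated with $L$, whereas in (1.1) it is not.

When one factor is known, each column is an ordinary phase retrieval problem. Our column decoder follows the established pattern of a truncated spectral initialization and an amplitude-based iteration (Chen and Candès, 2015; Zhang and Liang, 2016; Chen et al., 2017). We use fresh data in each round, as in Netrapalli et al. (2013). These works, and low-rank phase retrieval (Vaswani et al., 2017), assume known measurement vectors.

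Products around cycles are used to recover signs when learning determinantal point processes (Urschel et al., 2017). Chen et al. (2023) use second and third moments to learn smoothed quadratic transformations of a Gaussian approximately, from polynomially many samples. We use the same moment identities, but estimate a single slice in spectral norm. Our lower bound combines the cumulant method of Schramm and Wein (2022) with the classical genus expansion of Gaussian moments (Lando and Zvonkin, 2004).

## 3 Problem Setup

Let $U\in\mathbb R^{m\times r}$, $V\in\mathbb R^{n\times r}$ and $W\in\mathbb R^{m\times n}$ have independent $N(0,1)$ entries. Denote the rows of $U,V$ by $u_i,v_j$. We know $r$ and observe

$$Y=|L+\sigma W|,\qquad L=UV^\top/\sqrt r, \tag{3.1}$$

with the absolute value taken entrywise. By transposing, we may assume $m\le n$. The goal is to estimate $DLD'$ for some sign matrices $D,D'$.

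When $\sigma=0$ and $r<m$, this is almost surely the only ambiguity. Indeed, suppose $S\in\{\pm1\}^{m\times n}$ and $S\circ L$ has rank at most $r$ with positive probability. Then each $(r+1)$-minor of $S\circ X$ vanishes on all matrices $X$ of rank at most $r$. Since the determinant is irreducible, that minor is a multiple of the corresponding minor of $X$. Comparing coefficients gives $S_{ij}S_{kl}=S_{il}S_{kj}$, so $S$ has rank one.

## 4 The Proposed Algorithm

Define $\varphi(t)=\min(t^2,1)$ and, entrywise for $y\ge0$,

$$\psi(x,y)=\max\{-y,\min(2x,y)\}.$$

The function $\psi$ is a Lipschitz substitute for $\mathrm{sgn}(x)\,y$. The following subroutine takes $Q\in\mathbb R^{p\times r}$ with orthonormal columns and a vector $y$ of magnitudes.

**Decode$(Q,y)$.** Let $q$ be a top unit eigenvector of $Q^\top\mathrm{diag}\big(\varphi(\sqrt p\,y_i/\|y\|)\big)Q$. Start from $a=\|y\|q$, repeat $a\leftarrow Q^\top\psi(Qa,y)$ for $\lceil50\Lambda\rceil$ steps, and return $a$.

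Set $N=\lceil r\Lambda^4\rceil$ and $T=2\lceil20\Lambda\rceil+1$. Fix the following disjoint blocks in advance:

- a set $I_0$ of $p_0=\lfloor m/2\rfloor$ rows and a set $H$ of $N$ rows;
- a set $J$ of $3\lfloor n/6\rfloor$ columns, divided into triples;
- sets $I_1,\dots,I_T$ of size $N$, consisting of columns for odd $t$ and rows for even $t$.

Write $Y[I,j]$ for the restriction of column or row $j$ to the block $I$. Let $\Pi=\mathrm I-\mathbf 1\mathbf 1^\top/p_0$.

**Algorithm 1** Blind Phase Retrieval

*Stage I: Initialization*

1. Choose the anchor row $o\in H$ that maximizes $\sum_{j\in J}Y_{oj}^2$.
2. For each triple $(j,j',j'')$, set $\omega=Y_{oj}^2-Y_{oj'}^2$ and $\xi=(Y_{ij}^2-Y_{ij''}^2)_{i\in I_0}$.
3. Let $M$ be the average of $\omega(\Pi\xi)(\Pi\xi)^\top$. Let $h$ be the average of $\omega\xi$, rescaled so that its entries have mean $1$.
4. Let $E$ contain orthonormal eigenvectors for the $r$ largest eigenvalues of $M$. Set $Q_0=\mathrm{orth}(\Gamma RE)$, where
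$$R=\mathrm I+\frac{\mathbf 1(h-\mathbf 1)^\top}{2p_0},\qquad \Gamma=\mathrm{diag}\big(\max(h_i,\Lambda^{-8})^{-1/2}\big).$$

*Stage II: Alternating Decoding*

5. For $t=1,\dots,T$, let $Z_t$ have rows $\mathrm{Decode}(Q_{t-1},Y[I_{t-1},j])$ for $j\in I_t$. Set $Q_t=\mathrm{orth}(Z_t)$.
6. Form $Z_{\rm col}$ by decoding all $n$ columns on $I_{T-1}$ with $Q_{T-1}$. Cap its singular values at $2\sqrt{nN/r}$. Form $Z_{\rm row}$ by decoding all $m$ rows on $I_T$ with $Q_T$.
7. **Output** $\widehat L=Z_{\rm row}(Z_T^\top Z_T)^{-1/2}Z_{\rm col}^\top$.

**Initialization stage.** The third cumulant of the squared entries in rows $o,i,k$ is, without noise, proportional to $\langle u_o,u_i\rangle\langle u_i,u_k\rangle\langle u_k,u_o\rangle$. For fixed $o$, this is a rank-$r$ matrix that reveals each $u_i$ up to a scalar. The projection $\Pi$ removes one direction of large variance, caused by fluctuations of $\|v_j\|$. The map $R$ undoes its effect on the signal, and $\Gamma$ reduces the scalars to signs.

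**Alternating decoding stage.** An estimated subspace on one block serves as the design for the next block. If all signs were decoded correctly without noise, the design error would only multiply the new latent vectors by a common matrix. This leaves their column space unchanged. The error that propagates therefore comes from the sparse set of entries whose signs are uncertain.

## 5 Main Theory

**Theorem 5.1.** There are absolute constants $C_0,C,\sigma_0>0$ with the following property. Suppose

$$r\log^{C_0}n\le m\le n,\qquad r^4\log^{C_0}n\le mn. \tag{5.1}$$

Assume either that $\sigma=0$, or that $\sigma\le\sigma_0$ and $r\ge\log^2n$. With probability at least $1-n^{-2}$, there are sign matrices $D,D'$ such that Algorithm 1 satisfies

$$\frac{\|\widehat L-DLD'\|_F}{\sqrt{mn}}\le C(\sigma+n^{-20}).$$

**Remark 5.2.** Counting a $k\times k$ eigendecomposition as $\widetilde O(k^3)$ operations, the running time is $\widetilde O(nm^2+nr^3)$. For $m=n$, the theorem allows $r\le\sqrt n/\mathrm{polylog}(n)$ in $\widetilde O(n^3)$ time.

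**Corollary 5.3.** Under (5.1) with $\sigma=0$, we have $\mathrm{sgn}(\widehat L)\circ Y=DLD'$ exactly, with probability at least $1-3n^{-2}$.

For the lower bound, consider the sign-invariant quantity $\chi=\langle u_1,u_2\rangle^2/r$, whose variance is $2+6/r$.

**Theorem 5.4.** Let $0<\eta<1$, $\sigma>0$ and $m+n\le r^{2-\eta}$. Suppose $\rho:=(8\ell)^{10}\sigma^{-2}r^{-\eta/4}\le1/2$. Every polynomial $F$ of degree at most $\ell$ in the entries of $Y\circ Y$ satisfies

$$\mathbb E(F-\chi)^2\ge\mathrm{Var}(\chi)-2\rho^2.$$

In particular, for fixed $\eta$, if $\ell\le r^{\eta/100}$ and $\sigma\ge r^{-\eta/20}$, then $F$ improves on a constant estimator by only $o(1)$.

**Remark 5.5.** Under Theorem 5.1 with $\sigma=o(1)$, the same quantity can be estimated consistently. The projection $\widehat P$ onto the range of $\widehat L$ satisfies $\|\widehat P-DP_UD\|_F=o(\sqrt r)$, and $\|mP_U-UU^\top\|_F=o(m\sqrt r)$. If the rows are randomly assigned to blocks, it follows that $m^2\widehat P_{12}^2/r-\chi\to0$ in probability. Thus for $m=n$ and $\sigma=1/\log n$, the two theorems meet at $r=n^{1/2\pm o(1)}$.

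Theorem 5.4 is unconditional for polynomials, but is only evidence of hardness for general algorithms. It does not cover $\sigma=0$.

## 6 Proof Sketch of the Main Theorems

We first fix a small absolute constant $\delta$, then a sufficiently small $\sigma_0\le\delta^2$, and finally a large $C_0$. The constants $C,c$ do not depend on these choices. Let $A_t$ contain the latent vectors indexed by $I_t$. Sections 6.1 and 6.2 assume the hypotheses of Theorem 5.1.

### 6.1 Initialization

Call $Q$ *$\varepsilon$-accurate for $A$* if, for some sign matrix $D$, the projection $P=DQQ^\top D$ satisfies

$$\|P-P_A\|\le\delta,\qquad\|P-P_A\|_F\le\varepsilon\sqrt r.$$

**Lemma 6.1.** With probability $1-O(n^{-9})$, $Q_0$ is $(C/\Lambda)$-accurate for $A_0$.

### 6.2 Convergence Analysis

Let $N\le p\le n$. For $A\in\mathbb R^{p\times r}$ with rows $a_i$, and $b\in\mathbb R^r\setminus\{0\}$, $w\in\mathbb R^p$, put

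$$z=Ab/\sqrt r+\sigma w,\qquad s^2=\|b\|^2/r+\sigma^2.$$

For $g\sim N(0,1)$, let $c_1=\mathbb E\varphi(g)$ and $c_2=\mathrm{Cov}(\varphi(g),g^2)>0$. Call $(A,b,w)$ *regular* if the following hold.

- **(R1)** $\|A^\top A/p-\mathrm I\|\le1/\Lambda$, and $\|A_\Omega\|\le C\big((|\Omega|/p)^{1/4}+1/\Lambda\big)\sqrt p$ for all $\Omega$.
- **(R2)** $\|w\|\le2\sqrt p$, $s\le\Lambda$, and $\big|\|z\|/(s\sqrt p)-1\big|\le1/\Lambda$. If $\sigma>0$, then also $s\ge1/2$.
- **(R3)** $\#\{i:|z_i|\le ts\}\le(t+1/\Lambda)p$ for all $t\ge0$.
- **(R4)** $\big\|p^{-1}\sum_i\varphi(z_i/s)a_ia_i^\top-c_1\mathrm I-c_2bb^\top/(rs^2)\big\|\le1/\Lambda$.

Gaussian triples are regular with overwhelming probability (Lemma C.4). The next two lemmas are deterministic.

**Lemma 6.2.** There is $\gamma_0=C\delta$ such that the following holds. Let $(A,b,w)$ be regular, and let $P=QQ^\top$ satisfy $\|P-P_A\|\le\delta$. The map $x\mapsto P\psi(x,|z|)$ has a unique fixed point $x^*$ within distance $\gamma_0s\sqrt p$ of $z$. With $f=Q^\top(x^*-z)$,

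$$\|x^*-z\|\le2\|(\mathrm I-P)z\|,\qquad\|f\|\le\tfrac1{25}\|(\mathrm I-P)z\|.$$

Moreover, $\mathrm{Decode}(Q,|z|)$ is within $n^{-30}$ of one of $\pm(Q^\top z+f)$.

**Lemma 6.3.** Let $Q$ be $\varepsilon$-accurate for $A$ with sign matrix $D$. Let $B\in\mathbb R^{p'\times r}$ have rows $b_j$ and satisfy $\|B^\top B/p'-\mathrm I\|\le1/\Lambda$. Suppose every $(A,b_j,w_j)$ is regular. Then the matrix with rows $\mathrm{Decode}(Q,|z_j|)$ equals $D'(B+\Delta)G$, where $D'$ is a sign matrix, $G=A^\top DQ/\sqrt r$, and

$$\|\Delta\|_F\le(\varepsilon/4+8\sigma+n^{-30})\sqrt{rp'}.$$

The singular values of $G$ lie in $[0.5,1.1]\sqrt{p/r}$.

To iterate, we must also preserve the spectral bound $\delta$. Deducing it from the Frobenius bound would lose a factor $\sqrt r$. Instead, we show that the decoding error is an odd function of the fresh Gaussian data with a small Lipschitz constant.

**Lemma 6.4.** Fix $A,Q,D$ with accuracy $\varepsilon\le32\sigma+C/\Lambda$. Let $(b_j,w_j)$, $j\le N$, be independent standard Gaussian vectors. The probability that the hypotheses of Lemma 6.3 hold but $\|\Delta\|>\delta\sqrt N/2$ is $O(n^{-9})$.

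### 6.3 Lower Bound

Let $S$ have independent uniform $\pm1$ entries. For $\alpha\in\mathbb N^{m\times n}$, let $\kappa_\alpha$ be the joint cumulant of $\chi$ and $\alpha_{ij}$ copies of each $S_{ij}L_{ij}$.

**Lemma 6.5.** The cumulant $\kappa_\alpha$ vanishes unless all entries of $\alpha$ are even. If $d=\sum_{ij}\alpha_{ij}>0$ and the support of $\alpha$ meets $k$ rows and columns other than rows $1,2$, then

$$|\kappa_\alpha|\le(4d)^{4d}\,r^{-\max(k,d/4)}.$$

## 7 Conclusions and Future Work

A random $n\times n$ low-rank matrix can be signed efficiently up to rank $\sqrt n/\mathrm{polylog}(n)$. With slight noise, low-degree estimators fail at any larger exponent. It remains open whether $mn\gtrsim r^4$ is optimal for very rectangular matrices, and whether exact algebraic methods can do better without noise.

## A Proofs of the Main Results

### A.1 Proof of Theorem 5.1 and Corollary 5.3

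Each call to Decode corresponds to a fixed block and a fixed row or column. By Lemma C.4, all these triples are regular with probability $1-n^{-\omega(1)}$. Likewise, $U$, $V$ and every $A_t$ satisfy (R1).

Define $\varepsilon_0=C/\Lambda$ and $\varepsilon_t=\varepsilon_{t-1}/2+16\sigma+2n^{-30}$. Then

$$\varepsilon_t\le2^{-t}\varepsilon_0+32\sigma+4n^{-30}.$$

We claim that $Q_t$ is $\varepsilon_t$-accurate for $A_t$. Lemma 6.1 gives the case $t=0$. In round $t$, the matrix $A_t$ and the noise between $I_{t-1}$ and $I_t$ are independent of $A_{t-1}$, $Q_{t-1}$ and its sign matrix. Lemmas 6.3 and 6.4 therefore give

$$Z_t=D_t(A_t+\Delta_t)G_t,\qquad\|\Delta_t\|\le\tfrac\delta2\sqrt N,\qquad\|\Delta_t\|_F\le\tfrac{\varepsilon_t}2\sqrt{rN}.$$

Lemma C.3 completes the induction. The total failure probability is $O(Tn^{-9})$.

Put $\bar\varepsilon=\sigma+n^{-20}$, so that $\varepsilon_{T-1},\varepsilon_T\le C\bar\varepsilon$. Lemma 6.3 requires no independence, so it also applies to Step 6:

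$$Z_{\rm col}=D'(V+\Delta_{\rm col})G_T,\qquad Z_{\rm row}=D(U+\Delta_{\rm row})A_T^\top D_TQ_T/\sqrt r.$$

Here $\|\Delta_{\rm col}\|_F\le C\bar\varepsilon\sqrt{rn}$ and $\|\Delta_{\rm row}\|_F\le C\bar\varepsilon\sqrt{rm}$. Capping singular values is the Frobenius projection onto a convex set containing $D'VG_T$. It therefore preserves the first bound up to a constant, and it ensures $\|V+\Delta_{\rm col}\|\le C\sqrt n$.

Let $\widehat A=A_T+\Delta_T$ and $\Xi=\Delta_T^\top\widehat A(\widehat A^\top\widehat A)^{-1}$. Then $\|\Xi\|\le1$ and $\|\Xi\|_F\le C\bar\varepsilon\sqrt r$. Substituting $Q_T=\mathrm{orth}(D_T\widehat AG_T)$ gives

$$\sqrt r\,D\widehat LD'=(U+\Delta_{\rm row})(\mathrm I-\Xi)(V+\Delta_{\rm col})^\top.$$

The difference from $UV^\top$ is

$$\big[\Delta_{\rm row}(\mathrm I-\Xi)-U\Xi\big](V+\Delta_{\rm col})^\top+U\Delta_{\rm col}^\top.$$

Its Frobenius norm is at most $C\bar\varepsilon\sqrt{rmn}$, which proves the theorem.

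If $\sigma=0$, every entry has error at most $Cn^{-19}$. Conditionally on $u_i$, we can write $L_{ij}=\|u_i\|g/\sqrt r$ with $g\sim N(0,1)$. Hence

$$\mathbb P(|L_{ij}|\le n^{-9})\le\mathbb P(|g|\le n^{-4})+\mathbb P(|U_{i1}|\le n^{-4})\le2n^{-4}.$$

A union bound shows that all signs are correct, proving the corollary. ∎

### A.2 Proof of Theorem 5.4

Set $\widetilde Y=\sigma^{-1}S\circ L+S\circ W$. The matrix $S\circ W$ is standard Gaussian and independent of $(S,U,V)$. Since $Y\circ Y=\sigma^2\widetilde Y\circ\widetilde Y$, the estimator $F$ has degree at most $2\ell$ in $\widetilde Y$. By Lemma C.5,

$$\mathbb E(F-\chi)^2\ge\mathrm{Var}(\chi)-\sum_{0<|\alpha|\le2\ell}\sigma^{-2|\alpha|}\kappa_\alpha^2.$$

An even $\alpha$ of size $d$ has $1\le k\le d$. There are at most $(m+n)^k(2d)^{2d}$ such multi-indices with given $(d,k)$. Moreover,

$$(m+n)^kr^{-2\max(k,d/4)}\le r^{-\eta d/4}.$$

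By Lemma 6.5, the sum is at most

$$\sum_{d=2}^{2\ell}d(2d)^{2d}(4d)^{8d}\sigma^{-2d}r^{-\eta d/4}\le\sum_{d\ge2}\rho^d\le2\rho^2.\qquad∎$$

## B Proofs of the Technical Lemmas in Section 6

### B.1 Proof of Lemma 6.1

Write $A=A_0$ and $p=p_0$. Call an error *negligible*, denoted by $\approx$, if its norm is at most

$$\Lambda^C\big(\sqrt{r/m}+r/(mn)^{1/4}\big).$$

Only finitely many exponents $C$ occur. By (5.1), choosing $C_0$ large makes every negligible error at most $\Lambda^{-20}$. Note that $r/\sqrt n\le r/(mn)^{1/4}$.

**The anchor.** Given $U$, the columns of $L+\sigma W$ are independent $N(0,\Sigma)$ vectors, where $\Sigma=UU^\top/r+\sigma^2\mathrm I$. By chi-square concentration, the sums in Step 1 equal $(1+o(1))|J|\Sigma_{ii}$. The average of $\|u_i\|^2/r$ over $H$ is $1+o(1)$. Thus the chosen anchor has $\nu:=\|u_o\|^2/r\ge1/2$.

We analyze each fixed $o\in H$ with $\nu\ge1/2$ and take a union bound. Throughout, we may assume $\|u_i\|^2\le r\Lambda^2$ for all $i$.

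**The signal.** Put $\bar u=u_o/\|u_o\|$, $g=A\bar u$ and $X=\mathrm{diag}(g)A/\sqrt p$. We may assume $\|g\|_\infty\le\Lambda$. Lemma C.1 and the Gaussian moments give

$$X^\top X\approx\mathrm I+2\bar u\bar u^\top,\qquad\frac{X^\top\mathbf 1}{\sqrt p}\approx\bar u,\qquad\frac{X^\top(g\circ g)}{\sqrt p}\approx3\bar u. \tag{B.1}$$

In particular, $X^\top\Pi X\approx\mathrm I+\bar u\bar u^\top$.

For $z\sim N(0,\Sigma)$, Wick's formula gives $\mathrm{Cov}(z_o^2,z_i^2)=2\Sigma_{oi}^2$. The third joint central moment of $z_o^2,z_i^2,z_k^2$ is $8\Sigma_{oi}\Sigma_{ik}\Sigma_{ko}$. The three columns of a triple are independent, and $\Sigma_{oi}=\sqrt{\nu/r}\,g_i$. Hence

$$\mathbb E[\omega\xi_i\mid U]=\frac{2\nu g_i^2}r,\qquad
\frac{r^2}{8\nu p}\mathbb E[M\mid U]=\Pi XX^\top\Pi+\frac{\sigma^2r}p\Pi\,\mathrm{diag}(g)^2\,\Pi. \tag{B.2}$$

The last term is negligible. Each average of $\omega\xi_i$ deviates from its mean by at most $\Lambda^C/\sqrt n$. Since $\|g\|^2/p\approx1$, we obtain $h_i\approx g_i^2$ uniformly in $i$.

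**The fluctuation.** Let $\mathcal A$ have rows $\mathrm{vec}(u_iu_i^\top-\mathrm I)$, $i\in I_0$. These rows have covariance at most $2\mathrm I$ and, after truncation, squared norm at most $r^2\Lambda^C$. Lemma C.1 gives $\|\mathcal A\|^2\le Cp+r^2\Lambda^C$. Because $\Pi\mathbf 1=0$,

$$\Pi\big((AA^\top)\circ(AA^\top)\big)\Pi=\Pi\mathcal A\mathcal A^\top\Pi.$$

The conditional covariance of $\xi$ is the $I_0$ block of $4\Sigma\circ\Sigma$, and the noise affects only its diagonal. Therefore

$$\|\mathrm{Cov}(\Pi\xi\mid U)\|\le\Lambda^C(1+p/r^2).$$

After truncation, $|\omega|\le\Lambda^C$ and $\|\Pi\xi\|^2\le p\Lambda^C$. Each summand of $M$ thus has norm at most $p\Lambda^C$ and second moment of norm at most $p\Lambda^C(1+p/r^2)$. By Lemma C.1,

$$\frac{r^2}p\big\|M-\mathbb E[M\mid U]\big\|\le\Lambda^C\Big(\frac{r^2}{\sqrt{mn}}+\frac r{\sqrt n}+\frac{r^2}n\Big),$$

which is negligible. By (B.1), (B.2) and Lemma C.3, $E\approx\Pi XG_0$ for some $G_0$ with singular values in $[1/2,2]$.

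**Undoing the centering and scaling.** We have $(h-\mathbf 1)^\top\Pi=(h-\mathbf 1)^\top$ and $\|R\|\le\Lambda^C$. By (B.1),

$$R\Pi X=X+\frac{\mathbf 1(h-3\cdot\mathbf 1)^\top X}{2p}\approx X.$$

Since $\|\Gamma\|\le\Lambda^4$, it follows that $\Gamma RE\approx\Gamma XG_0$.

Let $\Omega=\{i:g_i^2<2\Lambda^{-8}\}$. Outside $\Omega$, we have $\Gamma_{ii}g_i=\mathrm{sgn}(g_i)+O(\Lambda^{-12})$. Inside $\Omega$, we have $|\Gamma_{ii}g_i|\le\sqrt2$. Lemma C.1 gives $|\Omega|\le C\Lambda^{-4}p$, so (R1) gives $\|A_\Omega\|\le C\sqrt p/\Lambda$. With $D=\mathrm{diag}(\mathrm{sgn}(g_i))$, we conclude that

$$\|\Gamma RE-DAG_0/\sqrt p\|\le C/\Lambda.$$

The Frobenius norm of this error is at most $\sqrt r$ times larger. Lemma C.3 finishes the proof. ∎

### B.2 Proof of Lemma 6.2

Define $e(x,z)=\psi(x,|z|)-z$. Coordinatewise,

$$|e(x,z)|\le2|x-z|,\qquad|e(x,z)-e(x',z')|\le2|x-x'|+2|z-z'|. \tag{B.3}$$

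Also, $e_i=0$ whenever $|x_i-z_i|\le|z_i|/2$.

**The error is sparse.** Suppose $\|x-z\|\le\gamma s\sqrt p$. If $e_i\ne0$, then either $|z_i|\le\gamma^{2/3}s$ or $|x_i-z_i|>\gamma^{2/3}s/2$. By (R3) and Markov's inequality, $e$ has at most $(5\gamma^{2/3}+1/\Lambda)p$ nonzero entries.

Let $\Omega$ be a union of two such supports, possibly from different regular triples with the same $A$. By (R1) and $\|P-P_A\|\le\delta$,

$$\max\{\|Q_\Omega\|,\ \|A_\Omega\|/\sqrt p\}\le\theta(\gamma):=\delta+C(\gamma^{1/6}+\Lambda^{-1/4}). \tag{B.4}$$

**The starting point.** By (R1) and Lemma C.3, $\|Q-AO/\sqrt p\|\le C\delta$ for some orthogonal $O$. By (R2), replacing $\|z\|/\sqrt p$ with $s$ changes each weight $\varphi$ by $O(1/\Lambda)$. The weights lie in $[0,1]$, so (R4) places the matrix used by Decode within $C\delta$ of

$$c_1\mathrm I+c_2O^\top bb^\top O/(rs^2).$$

By (R2), $1-4\sigma^2\le\|b\|^2/(rs^2)\le1$ and $\sigma\|w\|\le4\sigma s\sqrt p$. Lemma C.3 now gives $\|Oq-b/(s\sqrt r)\|\le C\delta$ for one choice of the sign of $q$. Negating $q$ negates every iterate, so we may make this choice. Then $x^0=\|z\|Qq$ satisfies $\|x^0-z\|\le C\delta s\sqrt p$.

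We also have $\|(\mathrm I-P)z\|\le6\delta s\sqrt p$. Take $\gamma_0=C\delta\ge12\delta$ large enough to cover $x^0$, and take $\delta$ small enough that $\theta(\gamma_0)\le1/100$.

**Contraction.** The iteration is $\Phi(x)=Pz+Pe(x,z)$. On the ball $\|x-z\|\le\gamma_0s\sqrt p$, equations (B.3) and (B.4) give

$$\|Pe(x,z)\|\le\|x-z\|/50,\qquad\|\Phi(x)-\Phi(x')\|\le\|x-x'\|/50.$$

Thus $\Phi$ maps the ball into itself and has a unique fixed point there. That point satisfies $x^*-z=-(\mathrm I-P)z+Pe(x^*,z)$ and $f=Q^\top e(x^*,z)$. Both asserted bounds follow. Finally, $s\sqrt p\le n$, so $\lceil50\Lambda\rceil$ iterations leave error at most $n^{-30}$. ∎

### B.3 Proof of Lemma 6.3

Since $\psi$ is odd in $x$, we have $\mathrm{Decode}(DQ,y)=\mathrm{Decode}(Q,y)$. We may therefore assume $D=\mathrm I$. The bounds on $G$ follow from (R1) and $\|P-P_A\|\le\delta$.

By Lemma 6.2, row $j$ of the output equals, up to sign and an error of $n^{-30}$,

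$$G^\top b_j+\big(\sigma Q^\top w_j+f_j\big). \tag{B.5}$$

This defines $D'$ and $\Delta$. We have

$$\|(\mathrm I-P)AB^\top\|_F/\sqrt r\le\varepsilon\|A\|\|B\|\le2\varepsilon\sqrt{pp'}.$$

Together with $\|w_j\|\le2\sqrt p$ and the bound on $f_j$, this gives

$$\|\Delta G\|_F\le(2\varepsilon/25+4\sigma)\sqrt{pp'}+n^{-30}\sqrt{p'}.$$

Multiplying by $\|G^{-1}\|\le2\sqrt{r/p}$ proves the claim. ∎

### B.4 Proof of Lemma 6.4

Again assume $D=\mathrm I$. We may also assume that $A$ satisfies (R1). The matrix $(\mathrm I-P)A$ has Frobenius norm at most $2\varepsilon\sqrt{rp}$ and spectral norm at most $2\min(\delta,\varepsilon\sqrt r)\sqrt p$. By concentration on the sphere, with probability $1-n^{-10}$,

$$\frac{\|(\mathrm I-P)Ab_j\|}{\|b_j\|\sqrt p}\le2\varepsilon+C\min(\delta,\varepsilon\sqrt r)\sqrt{\Lambda/r}\le C(\sigma+\Lambda^{-1/2}). \tag{B.6}$$

The last step uses $\varepsilon\le C/\Lambda$ when $\sigma=0$, and $r\ge\Lambda^2$ otherwise.

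Let $\mathcal G$ be the set of $(b,w)$ for which $(A,b,w)$ is regular and (B.6) holds. This set is symmetric under negation. By uniqueness in Lemma 6.2, $x^*$ and $f$ are odd functions on $\mathcal G$.

On $\mathcal G$ we have $\|x^*-z\|\le\gamma_1s\sqrt p$, where $\gamma_1=C(\sigma+\Lambda^{-1/2})$. Choose $\sigma_0$ so that $\theta(\gamma_1)\le2\delta$. For two points of $\mathcal G$, the difference of the vectors $e$ is supported on the union of their supports. Applying (B.3) and (B.4) on that union gives

$$\|f-f'\|\le8\delta^2\|x^*-x^{*\prime}\|+8\delta^2\sqrt{p/r}\,\|b-b'\|+4\delta\sigma\|w-w'\|.$$

Since $x^*=Pz+Qf$, we also have

$$\|x^*-x^{*\prime}\|\le2\sqrt{p/r}\,\|b-b'\|+\sigma\|w-w'\|+\|f-f'\|.$$

Combining these inequalities and using $\sigma\le\delta^2$ shows that $\sigma Q^\top w+f$ is $\lambda$-Lipschitz on $\mathcal G$, with $\lambda=C\delta^2\sqrt{p/r}$.

By Kirszbraun's theorem, this function extends to $\mathbb R^{r+p}$ with the same Lipschitz constant. The odd part of the extension is still an extension, and it has Gaussian mean zero. By Gaussian concentration, its values at $(b_j,w_j)$ are independent vectors with sub-Gaussian norm at most $C\lambda$. By Lemma C.2, the matrix of these values has norm at most $C\lambda\sqrt N$ with probability $1-2e^{-N}$.

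When all $(b_j,w_j)$ lie in $\mathcal G$, these values are the error terms in (B.5). Consequently,

$$\|\Delta\|\le2\sqrt{r/p}\,(C\lambda+n^{-30})\sqrt N\le C\delta^2\sqrt N\le\delta\sqrt N/2.\qquad∎$$

### B.5 Proof of Lemma 6.5

Flipping $S_{ij}$ shows that $\kappa_\alpha=0$ if $\alpha_{ij}$ is odd. Fix an even $\alpha$. We show that $\kappa_\alpha$ is a polynomial in $1/r$ whose coefficients have absolute sum at most $(4d)^{4d}$. We then show that it is both $O(r^{-k})$ and $O(r^{-d/4})$ as $r\to\infty$. These facts imply the lemma.

**Coefficients.** Regard rows and columns as vertices carrying their Gaussian latent vectors. For an edge $e$ between distinct vertices, let $q_e$ be the squared inner product of their vectors, divided by $r$. Both $\chi$ and $L_{ij}^2$ have this form.

Represent each factor $q_e$ by two strands, one for each inner product. For a product of $a$ factors, Wick's formula gives

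$$\mathbb E\prod_eq_e=\sum_\pi r^{\,\mathrm{loops}(\pi)-a}. \tag{B.7}$$

Here $\pi$ pairs the strand ends at every vertex, and $\mathrm{loops}(\pi)$ counts the resulting closed loops. Each loop uses at least two strands, so the exponent is nonpositive. There are at most $(4a)^{2a}$ pairings.

In the moment-cumulant formula for $d+1$ variables, the absolute coefficients sum to at most $(d+1)^{d+1}$. Each nonzero product of moments contains $d/2+1$ factors $q_e$ in total. The required coefficient sum is therefore at most

$$(d+1)^{d+1}(2d+4)^{d+2}\le(4d)^{4d}.$$

**The bound $O(r^{-k})$.** Apply the law of total cumulance (Brillinger, 1969), conditioning on $(U,V)$. Conditionally, $\chi$ is constant and distinct entries of $S\circ L$ are independent. The $j$th cumulant of one entry is a constant times $L_e^j$, and it vanishes for odd $j$.

Hence $\kappa_\alpha$ is a linear combination, with coefficients independent of $r$, of cumulants

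$$\kappa(\chi,q_{e_1}^{j_1},\dots,q_{e_t}^{j_t}),$$

where $e_1,\dots,e_t$ cover the support of $\alpha$. Each such cumulant is the sum (B.7) restricted to pairings that connect all its arguments (Leonov and Shiryaev, 1959).

Fix such a pairing. View each factor $q_e$ as a ribbon whose long sides are its two strands. At each vertex, the short sides and the pairs of $\pi$ form cycles. Attach a disc to each of these cycles and to each closed loop. The result is a closed surface, possibly disconnected or nonorientable.

Suppose component $i$ has $a_i$ ribbons and $l_i$ loops, and touches $v_i$ distinct vertices. It has at least $v_i$ vertex discs, and its Euler characteristic is at most $2$. Thus $l_i-a_i\le2-v_i$.

Because the pairing connects all arguments, we can order the components so that each one after the first shares an argument with an earlier one. It then shares both endpoints of that argument's edge. There are $k+2$ vertices in total, so $k\le\sum_i(v_i-2)$. Every exponent in (B.7) is therefore at most $-k$.

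**The bound $O(r^{-d/4})$.** Let $t$ be a formal $m\times n$ matrix, and set $K=(\mathrm I-tt^\top/r)^{-1}$. Integrating first over $V$ and then over $U$ gives

$$\mathcal M(t):=e^{-\|t\|_F^2/2}\,\mathbb Ee^{\langle t,L\rangle}=\exp\Big(\sum_{j\ge2}\frac{\mathrm{tr}\big((tt^\top)^j\big)}{2j\,r^{j-1}}\Big).$$

Under this exponential tilt, the columns of $U$ are independent $N(0,K)$ vectors. Therefore

$$\mathcal M_\chi(t):=e^{-\|t\|_F^2/2}\,\mathbb E\big[\chi e^{\langle t,L\rangle}\big]=\mathcal M(t)\big(K_{11}K_{22}+(r+1)K_{12}^2\big).$$

In both series, every coefficient of degree $d$ is $O(r^{-d/4})$. This holds because $j-1\ge j/2$ for $j\ge2$, and because $K_{12}^2$ starts in degree four. The property is preserved by products, averaging over signs, and inversion of series with constant term $1$.

Finally, $\|S\circ t\|_F=\|t\|_F$, so

$$\sum_\alpha\frac{\kappa_\alpha t^\alpha}{\alpha!}=\frac{\mathbb E[\chi e^{\langle t,S\circ L\rangle}]}{\mathbb Ee^{\langle t,S\circ L\rangle}}=\frac{\mathbb E_S\mathcal M_\chi(S\circ t)}{\mathbb E_S\mathcal M(S\circ t)}.$$

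Hence $\kappa_\alpha=O(r^{-d/4})$. ∎

## C Additional Auxiliary Lemmas

**Lemma C.1** (Matrix Bernstein; Tropp, 2012)**.** Let $X_1,\dots,X_k$ be i.i.d. symmetric matrices of dimension at most $n^2$, with $\|X_i\|\le b$ and $\|\mathbb EX_i^2\|\le v$. With probability at least $1-n^{-20}$,

$$\Big\|\frac1k\sum_iX_i-\mathbb EX_1\Big\|\le C\Big(\sqrt{v\Lambda/k}+b\Lambda/k\Big).$$

Vectors are handled by symmetric dilation. In our applications, truncation discards an event of probability $e^{-c\Lambda^2}$ from a summand with second moment $n^{O(1)}$. By Cauchy–Schwarz, this changes its mean by $n^{-\omega(1)}$.

**Lemma C.2** (Vershynin, 2010, Remark 5.40)**.** Let $x_1,\dots,x_p\in\mathbb R^r$ be i.i.d. with sub-Gaussian norm at most $\lambda$, and put $a=(\sqrt r+t)/\sqrt p$. With probability at least $1-2e^{-t^2}$,

$$\Big\|\frac1p\sum_ix_ix_i^\top-\mathbb Ex_1x_1^\top\Big\|\le C\lambda^2\max(a,a^2).$$

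**Lemma C.3** (Subspace perturbation; see Davis and Kahan, 1970)**.**

1. If a symmetric matrix has gap $\tau$ after its top $k$ eigenvalues, a symmetric perturbation of norm $a\le\tau/4$ changes the corresponding projection by at most $2a/\tau$.
2. If $Q,Q'$ have the same size and orthonormal columns, then $\|Q-Q'O\|\le2\|P_Q-P_{Q'}\|$ for some orthogonal $O$.
3. If $\|\Delta\|<\sigma_{\min}(B)$, then $\|P_{B+\Delta}-P_B\|\le\sqrt2\|\Delta\|/\sigma_{\min}(B)$. The same bound holds with both norms replaced by Frobenius norms.

**Lemma C.4.** Under the assumptions of Theorem 5.1, a triple of independent standard Gaussian $A,b,w$ with $N\le p\le n$ is regular with probability at least $1-e^{-c\Lambda^2}$.

*Proof.* For fixed $|\Omega|=k$, we have $\|A_\Omega\|\le\sqrt k+\sqrt r+t$ with probability at least $1-e^{-t^2/2}$. Taking $t=\sqrt{2k\log(ep/k)}+\Lambda$ and a union bound proves the second part of (R1). The first part follows from Lemma C.2.

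Given $b$, the variables $z_i/s$ are independent standard Gaussians. Thus (R2) follows from chi-square concentration, and (R3) follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

For (R4), write $a_i=(z_i/s)\,b/(s\sqrt r)+a_i'$. Here $a_i'$ is centered, independent of $z_i$, and has covariance $\mathrm I-bb^\top/(rs^2)$. This gives the stated expectation. Now apply Lemma C.2 to $\sqrt{\varphi(z_i/s)}\,a_i$. ∎

**Lemma C.5** (Schramm and Wein, 2022, Theorem 2.2)**.** Let $(\chi,X)$ have finite moments of all orders, and let $W$ be an independent standard Gaussian array. Let $\widetilde\kappa_\alpha$ be the joint cumulant of $\chi$ and $\alpha_e$ copies of each $X_e$. Every polynomial $F$ of degree at most $\ell$ satisfies

$$\mathbb E\big(F(X+W)-\chi\big)^2\ge\mathrm{Var}(\chi)-\sum_{0<|\alpha|\le\ell}\frac{\widetilde\kappa_\alpha^2}{\alpha!}.$$

## References

Brillinger, D. R. (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* **21**.

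Chen, J., Wang, L., Zhang, X. and Gu, Q. (2017). Robust Wirtinger flow for phase retrieval with arbitrary corruption. *arXiv preprint*.

Chen, S., Li, J., Li, Y. and Zhang, A. R. (2023). Learning polynomial transformations via generalized tensor decompositions. In *STOC*.

Chen, Y. and Candès, E. (2015). Solving random quadratic systems of equations is nearly as easy as solving linear systems. In *NeurIPS*.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**.

Fawzi, H., Gouveia, J., Parrilo, P. A., Robinson, R. Z. and Thomas, R. R. (2015). Positive semidefinite rank. *Math. Program.* **153**.

Gillis, N., Saha, S., Sicilia, S. and Vandaele, A. (2026). On the complexity of low-rank matrix signing and entrywise power matrix factorization. *arXiv:2607.04875*.

Goucha, A. P. and Gouveia, J. (2021). The phaseless rank of a matrix. *SIAM J. Appl. Algebra Geom.* **5**.

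Lando, S. K. and Zvonkin, A. K. (2004). *Graphs on Surfaces and Their Applications*. Springer.

Lefebvre, J., Vandaele, A. and Gillis, N. (2024). Component-wise squared factorization. In *MLSP*.

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4**.

Loconte, L. et al. (2024). Subtractive mixture models via squaring: Representation and learning. In *ICLR*.

Mazumdar, A. and Rawat, A. S. (2018). Representation learning and recovery in the ReLU model. *arXiv:1803.04304*.

Netrapalli, P., Jain, P. and Sanghavi, S. (2013). Phase retrieval using alternating minimization. In *NeurIPS*.

Saul, L. K. (2022). A nonlinear matrix decomposition for mining the zeros of sparse data. *SIAM J. Math. Data Sci.* **4**.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50**.

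Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**.

Urschel, J., Brunel, V.-E., Moitra, A. and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. In *ICML*.

Vaswani, N., Nayer, S. and Eldar, Y. C. (2017). Low-rank phase retrieval. *IEEE Trans. Signal Process.* **65**.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. *arXiv:1011.3027*.

Zhang, H. and Liang, Y. (2016). Reshaped Wirtinger flow for solving quadratic system of equations. In *NeurIPS*.
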